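# An Elementary Proof of the Generalization Bound for Kernel Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel modal regression learns a conditional mode by maximizing a penalized density estimate of the residuals. Guo, Song, Wang, Chen and Xiong bounded its excess risk by combining an empirical covering number estimate with a localized concentration inequality for empirical processes. We give a self-contained proof that needs neither tool. Cutting the plane into two half-planes compares each symmetrized observation with a Gaussian vector. The quadratic penalty then turns the supremum over the whole hypothesis space into one Gaussian integral, and Taylor's formula bounds the resulting determinant. Under the same assumptions and parameters, the argument gives a strictly better exponent. The variable selection theorem of the same authors follows in a few lines.

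**Keywords:** modal regression; reproducing kernel Hilbert space; generalization error; contraction inequality; variable selection

**MSC:** 62G08; 68T05; 60E15

## 1. Introduction

Modal regression is a natural alternative to least squares when the noise is skewed or heavy-tailed. Its learning theory was developed by Feng et al. [1], and a regularized linear version was studied by Wang et al. [2]. Guo et al. [3] placed the regularized estimator in a reproducing kernel Hilbert space (RKHS) and combined it with the gradient screening rule of He et al. [4]. Their main result, Theorem 1 in [3], gives a learning rate whose exponent tends to $2/5$ as the kernel becomes smoother. The analysis is delicate because the loss is non-convex, and both its range and its Lipschitz constant grow as the bandwidth shrinks.

There are two closely related ways of controlling the sample error of such kernel estimators. One applies a Bernstein inequality on a finite net. Gong et al. [5] do this for coefficient-based regularization with Markov samples, and their exponent approaches $1/5$. The other, followed in [3], confines the estimator to a ball, bounds the empirical covering numbers of this ball at all scales, and invokes the concentration inequality of Wu et al. [6]. That inequality rests in turn on Talagrand's inequality, chaining and localization. The covering exponent comes from Shi et al. [7], where it concerns the ball of an $\ell_1$ coefficient norm rather than an RKHS ball. More recently, Kalogridis [8] obtained rates for general M-estimators in an RKHS, but these rates require a convex loss. We know of no proof of the main theorem of [3] other than the original one.

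The proof given here computes a single exponential moment. Its ingredients have the following origins. Symmetrization with a negative quadratic term is the offset method of Liang et al. [9]. Replacing random signs one at a time, by looking at two competing functions, is the contraction argument of Meir and Zhang [10] and Maurer [11]. Our Lemma 2 is a multiplicative version of Maurer's inequality. The Gaussian integral in that lemma is a weighted Wills functional [12], and Mourtada [13] proved a comparison theorem for the Wills functional under contractions. The log-determinant is the information gain of Gaussian process methods [14–16]. We bound it by separating leading directions from a trace remainder, as in [15], with the local approximation familiar from eigenvalue estimates for smooth kernels [17,18]. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs.

| | Proof in [3] | This paper |
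|---|---|---|
| Functions controlled | a ball containing the estimator | the whole RKHS |
| Concentration | inequality quoted from [6] | Jensen and Markov inequalities |
| Capacity | covering numbers quoted from [7] | one determinant, bounded directly |
| Chaining and localization | inside the quoted inequality | none |

The contributions are as follows.

- We prove Theorem 1 of [3] from Taylor's formula and the inequalities of Cauchy–Schwarz, Jensen, Markov and Hadamard. No result of empirical process theory is quoted.
- We improve the exponent for every dimension and every finite smoothness, and deduce Theorem 2 of [3] from the same estimate.
- We show that two limiting statements in [3] need correction. The factor $\log(1/\delta)$ must be read as $\log(2/\delta)$ when $\delta\to1$. For general $\mathcal C^\infty$ kernels, the exponent $2/5$ in Corollary 1 of [3] can be approached but not attained.

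Section 2 fixes the setting, and Section 3 contains the complete proofs. Section 4 gives the two counterexamples, on which the proofs do not depend. Section 5 concludes.

## 2. Kernel Modal Regression and Gradient-Based Selection

Let $\mathcal X\subset\mathbb R^p$ be compact. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ consists of independent draws from a fixed distribution $\rho$ with
$$y=f^*(x)+\epsilon,$$
where the conditional mode of $\epsilon$ is zero. Write $\rho_{\mathcal X}$ for the law of $x$ and $P(\cdot|x)$ for the conditional density of $y$. Let $K$ be a Mercer kernel on $\mathcal X$, with RKHS $\mathcal H_K$ and norm $\|\cdot\|_K$.

### 2.1. Regularized Modal Regression

The modal regression criterion, which $f^*$ maximizes, is
$$\mathcal R(f)=\int_{\mathcal X}P(f(x)|x)\,d\rho_{\mathcal X}(x).$$
For a representing function $\phi$ and a bandwidth $\sigma>0$, its empirical and smoothed versions are
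$$\mathcal R^\sigma_{\mathbf z}(f)=\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}\sigma\Big),\qquad \mathcal R^\sigma(f)=\mathbb E\,\mathcal R^\sigma_{\mathbf z}(f).$$
Given $\lambda>0$, the estimator is any measurable choice of
$$f_{\mathbf z}\in\arg\max_{f\in\mathcal H_K}\big\{\mathcal R^\sigma_{\mathbf z}(f)-\lambda\|f\|_K^2\big\}.\tag{1}$$

### 2.2. Gradient-Based Selection Rule

Put $\|g\|_2^2=\int g^2d\rho_{\mathcal X}$ and $\|g\|_n^2=\frac1n\sum_ig(x_i)^2$. For a threshold $v_n>0$, the active and selected sets are
$$\mathcal S^*=\{j:\|\partial_jf^*\|_2^2>0\},\qquad\hat{\mathcal S}=\{j:\|\partial_jf_{\mathbf z}\|_n^2>v_n\}.$$
The analysis of this rule in [3,4] presupposes that partial derivatives are reproduced by bounded elements of $\mathcal H_K$, that is,
$$|\partial_jf(x)|\le\kappa_1\|f\|_K\quad\text{for all }f\in\mathcal H_K,\ x\in\mathcal X,\ 1\le j\le p.\tag{2}$$
This underlies Equations (18) and (19) of [3]. We use (2) only in Theorem 2.

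## 3. Generalization Bound and Selection Consistency

We work under the assumptions of [3].

**Assumption 1.** *The function $\phi$ is an even, differentiable probability density with $\phi\le\phi(0)=:B$, $L:=\|\phi'\|_\infty<\infty$ and $\mu:=\int u^2\phi(u)\,du<\infty$.*

**Assumption 2.** *Each density $P(\cdot|x)$ is twice differentiable, and $A:=\sup_{x,t}|P''(t|x)|<\infty$.*

**Assumption 3.** *The kernel $K$ is bounded and of class $\mathcal C^s$ for some $s>0$, and $f^*\in\mathcal H_K$.*

As usual, $K\in\mathcal C^s$ means that $K$ extends to a $\mathcal C^s$ function near $\mathcal X\times\mathcal X$, in the Hölder sense if $s$ is not an integer. We need only the following consequence of Taylor's formula. If $Q\subset\mathcal X$ has diameter at most $h\le1$, then on $Q\times Q$ the kernel is within $Ch^s$ of a polynomial of degree less than $s$.

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n,\sigma,\lambda,\delta$. Since $\mathcal H_K$ is separable and all our functionals are continuous on it, suprema over $\mathcal H_K$ may be taken over a countable dense subset.

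We begin with the standard bias estimate [1].

**Lemma 1.** *Under Assumptions 1–2, every measurable $f$ satisfies*
$$0\le\mathcal R^\sigma(f)\le D:=\tfrac12+\tfrac A6,\qquad|\mathcal R^\sigma(f)-\mathcal R(f)|\le\tfrac12A\mu\sigma^2.$$

**Proof.** We have $|P(t+u|x)-P(t|x)-uP'(t|x)|\le Au^2/2$. Integrating over $u\in[-1,1]$ gives $1\ge2P(t|x)-A/3$, so $P\le D$. Both claims now follow from $\int u\phi(u)\,du=0$ and
$$\mathcal R^\sigma(f)=\iint P(f(x)+\sigma u|x)\,\phi(u)\,du\,d\rho_{\mathcal X}(x).\qquad\square$$

The next lemma is the key step. Let $\Phi$ be the standard normal distribution function, and let $\gamma$ be the standard Gaussian density on $\mathbb R^2$.

**Lemma 2.** *Let $\mathcal F$ be countable and $W:\mathcal F\to[0,\infty)$. Suppose that $b_i:\mathcal F\to\mathbb R$ and $u_i:\mathcal F\to\mathbb R^2$ satisfy $|b_i(f)-b_i(g)|\le|u_i(f)-u_i(g)|$ for all $f,g\in\mathcal F$ and $1\le i\le n$. Then*
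$$\sum_{\tau\in\{\pm1\}^n}\sup_fW(f)\prod_{i=1}^n\Phi(\tau_ib_i(f))\le\int_{\mathbb R^{2n}}\sup_fW(f)\prod_{i=1}^n\gamma(w_i-u_i(f))\,dw.$$

**Proof.** Let $n=1$ and fix $f,g$. Choose a unit vector $e$ with $\langle e,u(f)-u(g)\rangle=|u(f)-u(g)|$, and consider the half-plane $H=\{w:\langle e,w-u(f)\rangle\ge-b(f)\}$. Then
$$\int_H\gamma(w-u(f))\,dw=\Phi(b(f)),\qquad\int_{H^c}\gamma(w-u(g))\,dw=\Phi\big(|u(f)-u(g)|-b(f)\big)\ge\Phi(-b(g)).$$
So the integral in the lemma is at least $W(f)\Phi(b(f))+W(g)\Phi(-b(g))$. Take the supremum over $f$ and $g$. For general $n$, apply this case to one index at a time, absorbing the other factors into $W$. □

We measure the capacity of $\mathcal H_K$ by the nondecreasing function
$$\Gamma(t)=\sup\,\log\det\Big(I+\frac tN\mathbf K\Big),$$
where the supremum is over all $N\ge1$ and all Gram matrices $\mathbf K=(K(\xi_k,\xi_l))_{k,l=1}^N$ of points $\xi_k\in\mathcal X$.

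**Lemma 3.** *Under Assumptions 1–2, let $0<\eta\le1/(2B)$ and $0<\delta<1$. With confidence at least $1-\delta$, all $f\in\mathcal H_K$ satisfy*
$$|\mathcal R^\sigma_{\mathbf z}(f)-\mathcal R^\sigma(f)|\le\lambda\|f\|_K^2+2BD\eta+\frac{\Gamma(t)+2\log(2/\delta)}{n\sigma\eta},\qquad t=\frac{4L^2\eta}{\lambda\sigma^3}.$$

**Proof.** Let $\mathbf z'$ be an independent copy of $\mathbf z$. Set
$$a_i(f)=\eta\,\phi\Big(\frac{y_i-f(x_i)}\sigma\Big),\qquad b_i=a_i-a_i',\qquad\beta=n\sigma\eta\lambda,\qquad W(f)=e^{-\beta\|f\|_K^2/2},$$
where $a_i'$ is computed from $\mathbf z'$. We bound
$$Z=\mathbb E\sup_fW(f)\prod_{i=1}^n2\Phi(b_i(f))$$
from both sides.

*Upper bound.* Exchanging $(x_i,y_i)$ with $(x_i',y_i')$ preserves the joint law and changes the sign of $b_i$. Averaging over all $2^n$ exchanges shows that $Z$ is the expectation of the left side of Lemma 2. That lemma applies with $u_i(f)=\kappa\,(f(x_i),f(x_i'))$ and $\kappa=\sqrt2L\eta/\sigma$.

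Let $u=(u_1,\dots,u_n)$, let $\mathbf K$ be the Gram matrix of $x_1,x_1',\dots,x_n,x_n'$, and put $M=I+(\kappa^2/\beta)\mathbf K=I+\frac t{2n}\mathbf K$. For any $v\in\mathbb R^{2n}$, the reproducing property gives $2\langle v,u(f)\rangle\le\beta\|f\|_K^2+(\kappa^2/\beta)v^T\mathbf Kv$. Also, $|w-u(f)|^2\ge2\langle v,w-u(f)\rangle-|v|^2$. Taking $v=M^{-1}w$, we get
$$|w-u(f)|^2+\beta\|f\|_K^2\ge2\langle v,w\rangle-v^TMv=w^TM^{-1}w.$$
Therefore
$$Z\le\mathbb E\int_{\mathbb R^{2n}}(2\pi)^{-n}e^{-w^TM^{-1}w/2}\,dw=\mathbb E\sqrt{\det M}\le e^{\Gamma(t)/2}.\tag{3}$$

*Lower bound.* Put $c=\sqrt{2/\pi}>3/4$. The probability density $ce^{-w^2/2}$ on $(0,\infty)$ has mean $c$, so Jensen's inequality gives
$$2\Phi(b)=\int_0^\infty e^{bw-b^2/2}\,ce^{-w^2/2}\,dw\ge e^{cb-b^2/2},\qquad b\in\mathbb R.\tag{4}$$
Write $\Delta(f)=\mathcal R^\sigma_{\mathbf z}(f)-\mathcal R^\sigma(f)$, and let $\mathbb E'$ denote expectation over $\mathbf z'$. Since $b_i^2\le\eta B(a_i+a_i')$ and $\eta B\le1/2$, Lemma 1 yields
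$$\mathbb E'\sum_ib_i(f)=n\sigma\eta\,\Delta(f),\qquad\mathbb E'\sum_ib_i(f)^2\le n\sigma\eta\Big(\frac{|\Delta(f)|}2+2BD\eta\Big).$$
Fix $\mathbf z$ and $f$, and choose $\tau\in\{\pm1\}$ with $\tau\Delta(f)=|\Delta(f)|$. By (4) and Jensen's inequality,
$$\mathbb E'\,W(f)\prod_i2\Phi(\tau b_i(f))\ge\exp\Big\{\frac{n\sigma\eta}2\big(|\Delta(f)|-2BD\eta-\lambda\|f\|_K^2\big)\Big\}.$$
The left side is at most $\sum_{\tau=\pm1}\mathbb E'\sup_gW(g)\prod_i2\Phi(\tau b_i(g))$. This quantity does not depend on $f$ and has expectation $2Z$. Hence, by (3),
$$\mathbb E\exp\Big\{\frac{n\sigma\eta}2\sup_f\big(|\Delta(f)|-2BD\eta-\lambda\|f\|_K^2\big)\Big\}\le2e^{\Gamma(t)/2}.$$
Markov's inequality completes the proof. □

The smoothness of $K$ enters only through $\Gamma$. We use Hadamard's inequality: for a positive definite matrix $M$ and any orthonormal basis $(e_j)$, one has $\det M\le\prod_je_j^TMe_j$.

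**Lemma 4.** *Under Assumption 3, for every $q>p/(p+s)$ there is a constant $C$ such that $\Gamma(t)\le Ct^q$ for all $t\ge1$.*

**Proof.** Fix $N$ points with Gram matrix $\mathbf K$. Split $\mathcal X$ into at most $Ch^{-p}$ cells of diameter at most $h=t^{-1/(p+s)}$. If a cell contains $k$ of the points, Taylor's formula writes its diagonal block of $\mathbf K$ as $F+E$, with $\operatorname{rank}F\le m$ and $|E_{ij}|\le Ch^s$. Here $m$ is the number of monomials in $p$ variables of degree less than $s$.

Choose an orthonormal basis of $\mathbb R^k$ whose first vectors span the column space of $F$, and call these vectors leading. Each remaining vector satisfies $e^T(F+E)e=e^TEe$. Both $|\operatorname{tr}E|$ and the operator norm of $E$ are at most $Ckh^s$, so
$$\sum_{e\text{ remaining}}e^T(F+E)e=\operatorname{tr}E-\sum_{e\text{ leading}}e^TEe\le(1+m)Ckh^s.$$
Extended by zeros, the bases of all cells form an orthonormal basis of $\mathbb R^N$. It has at most $Ch^{-p}$ leading vectors, each with $e^T\mathbf Ke\le\operatorname{tr}\mathbf K\le CN$. Apply Hadamard's inequality, using $\log(1+a)\le a$ for the remaining vectors:
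$$\log\det\Big(I+\frac tN\mathbf K\Big)\le Ch^{-p}\log(1+Ct)+Cth^s.$$
Since $h^{-p}=th^s=t^{p/(p+s)}$, the claim follows. □

Both theorems of [3] take $\lambda=(n\sigma)^{-1/2}$, so one estimate serves for both.

**Lemma 5.** *Under Assumptions 1–3, fix $\alpha>2p/(p+2s)$. For $\sigma>0$, let $\lambda=(n\sigma)^{-1/2}$ and $T=\min\{\sigma,1\}^{-3\alpha/2}$. For any $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f_{\mathbf z})\le C\lambda T\log(2/\delta).$$

**Proof.** Put $\eta=\lambda T$. If $\eta>1/(2B)$, the left side is at most $D\le2BD\lambda T$, and we are done.

Otherwise, let $q=2\alpha/(2+\alpha)$, which exceeds $p/(p+s)$. In Lemma 3 we have $n\sigma\eta=T/\lambda$ and $t=4L^2T\sigma^{-3}\le4L^2T^{2/q}$. Thus $\Gamma(t)\le CT^2$ by Lemma 4. Since $T\ge1$, with confidence at least $1-\delta$ all $f\in\mathcal H_K$ satisfy
$$|\mathcal R^\sigma_{\mathbf z}(f)-\mathcal R^\sigma(f)|\le\lambda\|f\|_K^2+r,\qquad r=C\lambda T\log(2/\delta).$$
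Apply this to $f^*$ and $f_{\mathbf z}$, and then use (1):
$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f_{\mathbf z})\le\mathcal R^\sigma_{\mathbf z}(f^*)+\lambda\|f^*\|_K^2-\big(\mathcal R^\sigma_{\mathbf z}(f_{\mathbf z})-\lambda\|f_{\mathbf z}\|_K^2\big)+2r\le2\lambda\|f^*\|_K^2+2r.\qquad\square$$

The exponents appearing in [3] are
$$\theta=\begin{cases}\frac{2p}{p+2s},&0<s\le1,\\[2pt]\frac{2p}{p+2},&1<s\le1+\frac p2,\\[2pt]\frac ps,&s>1+\frac p2,\end{cases}\qquad\quad\zeta=\min\Big\{\frac{8-9\theta}{20},\frac{8-6\theta}{5(2+\theta)},\frac25\Big\}.$$
In all three cases, $2p/(p+2s)\le\theta<2$.

**Theorem 1.** *Under Assumptions 1–3, take $\sigma=n^{-1/5}$ and $\lambda=n^{-2/5}$, and fix $\alpha>2p/(p+2s)$. For any $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le Cn^{-\frac{8-6\alpha}{20}}\log(2/\delta).\tag{5}$$
*In particular, with the same confidence,*
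$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le Cn^{-\zeta}\log(2/\delta).\tag{6}$$

**Proof.** Here $\lambda=(n\sigma)^{-1/2}=\sigma^2$ and $\lambda T=n^{-(8-6\alpha)/20}$. Lemmas 1 and 5 give (5). The choice $\alpha=3\theta/2$ makes the exponent $(8-9\theta)/20\ge\zeta$, which gives (6). □

Inequality (6) is Theorem 1 of [3]. That paper prints $\log(1/\delta)$, which is equivalent to $\log(2/\delta)$ up to a constant on every range $0<\delta\le\delta_0<1$. Example 1 below shows that the printed form cannot hold uniformly as $\delta\to1$. Every admissible $\alpha<3\theta/2$ gives an exponent in (5) strictly larger than $\zeta$. Taking $s$ large, we also obtain the following.

**Corollary 1.** *In the setting of Theorem 1, let $K\in\mathcal C^\infty$ and $\varepsilon>0$. With confidence at least $1-\delta$,*
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le C_\varepsilon n^{-2/5+\varepsilon}\log(2/\delta).$$

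For variable selection, we add the self-calibration condition of [3].

**Assumption 4.** *There is a constant $C_1>0$, independent of $n$ and $\sigma$, such that*
$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)\ge C_1\|f-f^*\|_K^2\quad\text{whenever }\|f\|_K\le B^{1/2}n^{1/4}\sigma^{-1/4}.$$

Assumption 5 of [3] also requires $\|\partial_jf^*\|_2^2>v_n$ for $j\in\mathcal S^*$. Since $\rho$ is fixed and the threshold below tends to zero, this holds automatically for large $n$.

**Theorem 2.** *Let Assumptions 1–4 and (2) hold, and let $C_2>0$. Take*
$$\sigma>\max\big\{n^{-\frac{4-\theta}{8+14\theta}},n^{-\frac2{4+10\theta}}\big\},\qquad\lambda=(n\sigma)^{-1/2},\qquad v_n=C_2n^{-\min\{\frac18,\frac{4-\theta}{16+8\theta}\}}.$$
*Then $\operatorname{Prob}\{\hat{\mathcal S}=\mathcal S^*\}\to1$ as $n\to\infty$.*

**Proof.** Comparing $f_{\mathbf z}$ with $0$ in (1) gives $\lambda\|f_{\mathbf z}\|_K^2\le B/\sigma$, so Assumption 4 applies to $f_{\mathbf z}$. Use Lemma 5 with $\alpha=\theta+1/15$ and $\delta=1/n$. The condition on $\sigma$ gives
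$$\lambda T\le n^{-1/2}\min\{\sigma,1\}^{-(1+3\alpha)/2}\le n^{-\frac12+\frac{1+3\alpha}{4+10\theta}}=n^{-1/5}.$$
Thus, with confidence at least $1-1/n$, we have $\|f_{\mathbf z}-f^*\|_K^2\le Cn^{-1/5}\log(2n)=o(v_n)$. On this event, (2) shows that for large $n$,
$$\big|\|\partial_jf_{\mathbf z}\|_n-\|\partial_jf^*\|_n\big|\le\sqrt{v_n},\qquad1\le j\le p.$$
If $j\notin\mathcal S^*$, then $\|\partial_jf^*\|_n=0$ almost surely, so $j\notin\hat{\mathcal S}$. If $j\in\mathcal S^*$, the law of large numbers gives $\|\partial_jf^*\|_n\to\|\partial_jf^*\|_2>0$. Since $v_n\to0$, we get $j\in\hat{\mathcal S}$ with probability tending to one. A union bound over the $p$ indices completes the proof. □

## 4. Limits of the Generalization Bound

This section explains why Theorem 1 has $\log(2/\delta)$ and Corollary 1 has $\varepsilon>0$. In both examples the noise is standard normal and independent of $x$, the parameters are $\sigma=n^{-1/5}$ and $\lambda=\sigma^2$, and Assumptions 1–3 hold.

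**Example 1.** Let $n=1$, $K\equiv1$ and $f^*\equiv\sqrt B+1$. Comparison with $0$ in (1) gives $|f_{\mathbf z}|\le\sqrt B$. The excess risk is therefore at least $(2\pi)^{-1/2}(1-e^{-1/2})$ for every sample. A bound $C\log(1/\delta)$ with $C$ independent of $\delta$ thus fails for $\delta$ close to $1$.

**Example 2.** We show that the rate $O(n^{-2/5})$ stated in Corollary 1 of [3] can fail. Let $\mathcal X=[0,1]$, $f^*=0$ and $\phi(u)=\frac{15}{16}(1-u^2)_+^2$. Choose smooth functions $\psi_j$ with disjoint supports in $\mathcal X$ and $\|\psi_j\|_{\mathcal C^j}\le2^{-j}$, together with points $\xi_j$ such that $\psi_j(\xi_j)\ne0$. Then $K(x,x')=\sum_j\psi_j(x)\psi_j(x')$ is $\mathcal C^\infty$, and $(\psi_j)$ is an orthonormal basis of $\mathcal H_K$. Let $\rho_{\mathcal X}$ put mass $\omega_j>0$ at $\xi_j$, with the masses to be chosen below.

Problem (1) separates over $j$. Fix $j$, and let $V(u)$ be the centered version of
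$$(n\sigma\omega_j)^{-1/2}\sum_i\mathbf 1\{x_i=\xi_j\}\,\phi(y_i/\sigma-u).$$
Let $P_\sigma$ be the standard normal density convolved with $\sigma^{-1}\phi(\cdot/\sigma)$. Dividing the $j$-th objective by $\lambda\sqrt{\omega_j}$ and subtracting a constant, we find that $U_j=f_{\mathbf z}(\xi_j)/\sigma$ maximizes $V(u)+d(u)$, where
$$d(u)=\sqrt{\omega_j}\,\frac{P_\sigma(\sigma u)-P_\sigma(0)}{\sigma^2}-\frac{\sigma^2u^2}{\sqrt{\omega_j}\,\psi_j(\xi_j)^2}.$$
Since $P_\sigma$ is even and $|P_\sigma''|\le1$, we have $|d(u)|\le2\sqrt{\omega_j}\,u^2$ for all $u$ once $n$ is large.

Fix $\ell\ge1$. The variances of $V(u)$ and $V'(u)$ are bounded by an absolute constant, so
$$\mathbb E\sup_{|u|\le\ell}|V(u)|\le\mathbb E|V(0)|+\int_{-\ell}^\ell\mathbb E|V'(u)|\,du\le C_0\ell$$
with $C_0$ absolute. Hence this supremum is at most $10C_0\ell$ with probability at least $0.9$.

By the Lindeberg central limit theorem, for fixed $N$ the variables $V(2),V(4),\dots,V(2N)$ converge jointly to independent centered normals of variance $(2\pi)^{-1/2}\int\phi^2$. Choose $N=N(\ell)\ge\ell$ so that the maximum of these normals exceeds $10C_0\ell+2$ with probability greater than $0.9$. If $\omega_j\le(8N(\ell)^2)^{-2}$, then $|d|\le1$ on $[-2N,2N]$ for large $n$. Consequently,
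$$\operatorname{Prob}\{|U_j|>\ell\}\ge4/5\quad\text{for all large }n.\tag{7}$$

Now arrange the atoms in finite groups $k=1,2,\dots$. Give group $k$ total mass $2^{-k}$, divided so finely that (7) holds for each of its atoms with $\ell=2^k$. Fix $k$ and let $n$ be large. By Markov's inequality, with probability at least $3/5$, the atoms with $|U_j|>2^k$ carry at least half the mass of this group. On that event,
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\ge2^{-k-1}(2\pi)^{-1/2}\big(1-e^{-4^k\sigma^2/2}\big)\ge c_0\,2^kn^{-2/5},$$
with $c_0>0$ absolute. As $k$ is arbitrary, no bound $Cn^{-2/5}$ holds with confidence $1/2$ for this fixed kernel and distribution.

## 5. Conclusions

The generalization bound for kernel modal regression follows from a half-plane comparison, a Gaussian integral and a Taylor estimate for a determinant. Because the penalty stays inside the exponential moment, the whole RKHS is handled at once, without covering numbers, chaining or localization. The argument recovers both theorems of [3] and gives every exponent below $\frac25-\frac{3p}{5(p+2s)}$. For $\mathcal C^\infty$ kernels this approaches $2/5$, which cannot be attained in general with the prescribed parameters.
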